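# A tail-adaptive Gaussian reduction for small structural changes in partially linear models whose nuisance need not be estimable

Claude

*Autonomous unpublished manuscript*

**Abstract** Change-point theory for partially linear models usually assumes that the nuisance function is estimated fast enough to be ignored, and it adapts to the error tails within a fixed family of scores. This paper determines what is achievable without these restrictions. The covariates are i.i.d., with a law bounded by a constant multiple of a known law. The nuisance class is known and subject only to a fractional moment bound. The unknown error density has a bounded fractional moment, and its logarithm has a bounded second derivative. A fixed number of coefficients, of bounded nondegenerate regressors, may follow any path with total variation at most $n^{-a}$ and energy at most $n^{b}$, where $0<b<\min(a,1/4)$. We prove that every decision problem with finitely many actions and bounded loss has asymptotically the minimax risk of a Gaussian mean-shift model, up to arbitrarily small relative changes in sample size and information. The Gaussian precision matrix is the least favourable member of a set determined by how well the score can be learned. A single rule attains, for every error density, the bound that applies when that density is known. In this sense tail adaptation is free even when the nuisance cannot be estimated consistently. For independent sign covariates we also find the detection boundary for a break in one of exponentially many coefficients. The rules are not computationally efficient.

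**Keywords** partially linear models, structural break, tail-adaptive, minimax efficiency, comparison of experiments

**MSC(2020)** 62B15, 62C20, 62F35, 62G20

## 1 Introduction

A partially linear model (PLM) with time-dependent linear coefficients has the form

$$Y_i=\mathbf X_i^\top\boldsymbol\beta_i+\mathbf Z_i^\top\boldsymbol\alpha(U_i)+\gamma(U_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Change-point analysis asks whether

$$\mathrm H_0:\ \boldsymbol\beta_1=\cdots=\boldsymbol\beta_n \tag{1.2}$$

holds and, if it fails, how often, when and in which coordinates the coefficients change. The obstacles are the unknown nuisance functions and the unknown law of the errors.

Su and White [22] studied tests of (1.2) in PLMs. Chen, Chen, Jing, Zhou and Hu [4] address both obstacles. They remove the nuisance by cross-fitting [5] and apply the tail-adaptive cumulative sum (CUSUM) test of Liu, Qi, Zhang and Liu [18], which mixes least squares and quantile scores. Their main theorem states that the feasible CUSUM process is close to its oracle version if the nuisance is estimated at rate $o(n^{-1/4})$. This compares two versions of one statistic. It leaves open what the best procedure can do, particularly when the nuisance is too rough or too high-dimensional to be estimated.

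Related work answers parts of this question. Gao and Wang [8] and Cho and Li [6] obtain rates for changes in linear models with dense coefficients, the latter under weak moment conditions. For a constant coefficient, [9, 11] give optimal rates with black-box nuisance estimates. Wang and Janson [23] compute the exact power of particular tests in Gaussian linear models whose dimension is proportional to $n$. Adaptation with exact constants is classical when the score can be estimated consistently [1], and Klaassen [16] showed that such consistency is necessary for classical efficiency. Reductions of whole experiments to Gaussian ones are known under smoothness conditions [15, 21]. We know of no published result that gives either a Gaussian reduction or exact adaptation to the error law for change-point problems with an arbitrary nuisance class.

The main contributions are as follows. They require i.i.d. covariates, regular error densities and small changes (Assumptions A–C).

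(1) **A Gaussian reduction for all decision problems.** For a fixed number of changing coefficients, the minimax risk lies between two Gaussian mean-shift risks that differ only by arbitrarily small relative changes in sample size and information. This covers testing, counting and dating multiple breaks, and gradual changes.

(2) **Tail adaptation without consistency.** The lower bound holds when the error density is known. The upper bound is attained by one rule that does not know it. If the nuisance can be estimated consistently, at any rate, this rule attains the full Fisher information.

(3) **A high-dimensional boundary.** For a break in one of $d$ independent sign covariates, with $\log d\le n^{1/7}$, the critical energy is $2\log d$ divided by the learnable information, with the same slack.

Two tools drive the proofs. Proposition B.2 linearizes the likelihood ratio under every finitely supported prior on the nuisance. Lemma C.1 turns a learner that rarely succeeds into one that almost always succeeds, using a small fraction of extra observations. Its proof adapts Marton's coupling [20] and is related to the smoothing method of [19]. We also use score matching [7, 13] and Nussbaum's coupling of likelihood processes [21].

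Section 2 presents the model and the procedure. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The main proofs are in the appendices.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the Loewner order, $\mathbf I$ for the identity matrix, and TV and KL for total variation distance and Kullback–Leibler divergence. The projection of a scalar or vector $v$ onto the centred ball of radius $K$ is $[v]_K$, and $[v]=[v]_{\log n}$. Constants $C$ depend only on the constants in the assumptions and on fixed tolerances. All $o(1)$, $o_p$ and $O_p$ terms are uniform over nuisance classes, laws, priors and paths.

## 2 Methodology

### 2.1 Change-point model

Let $W_i$ collect all covariates at time $i$, and let $\mathbf X_i\in\mathbb R^d$ consist of those whose coefficients may change. Let $\theta_i$ be $\boldsymbol\beta_i$ minus its time average, and absorb all time-invariant terms into one function $g$. Then

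$$Y_i=g(W_i)+\mathbf X_i^\top\theta_i+\varepsilon_i,\qquad \sum_{i=1}^n\theta_i=0. \tag{2.1}$$

The $W_i$ are i.i.d. with law $P_W$. The errors are i.i.d. with density $f\in\mathcal F$ and independent of the covariates. The pair $(P_W,g)$ belongs to a known class $\mathcal G_n$. We make no use of the particular form of $g$ in (1.1).

Let $\mathcal P_n(f)$ be the set of laws $P$ of $D=(W,g(W)+\varepsilon)$ with $(P_W,g)\in\mathcal G_n$. Let $P^u$ be the law obtained by adding $\mathbf X^\top u$ to the response, so that the data have law $\bigotimes_iP^{\theta_i}$. We identify a path with the function $\theta(t)=\theta_{\lceil nt\rceil}$ on $(0,1]$.

A *decision problem* consists of a set $\Theta$ of paths, a finite set of actions, and a loss in $[0,1]$ that depends on the path and the action. All three may vary with $n$. For a randomized rule $\varphi$, let $R_n(\varphi,f)$ be the supremum of its risk over $\theta\in\Theta$ and $P\in\mathcal P_n(f)$.

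The benchmark is the Gaussian experiment $\mathcal N(J)$, in which one observes independent vectors with laws $N(J\theta_i,J)$, $i\le n$. For invertible $J$ this is the mean-shift model $N(\theta_i,J^{-1})$. Let $\rho_n(J)$ be the minimax risk of the same decision problem in $\mathcal N(J)$. If $J'\preceq J$, then $\mathcal N(J')$ can be simulated from $\mathcal N(J)$, so $\rho_n$ is nonincreasing.

### 2.2 Learnable information

Put $\psi=-f'/f$, $I(f)=\int\psi^2f$ and $\xi=\mathbf X\psi(Y-g(W))$. For a unit vector $x$ and a real function $\phi$ of one observation, define

$$V_P(x,\phi)=\mathbb E_P(x^\top\xi)^2-\mathbb E_P(\phi-x^\top\xi)^2=\mathbb E_P(2\phi\,x^\top\xi-\phi^2). \tag{2.2}$$

This is the Fisher information in direction $x$ minus the error of $\phi$ as an estimate of the score. A *learner* is a measurable, possibly randomized, map from $m$ i.i.d. draws from $P$ to a pair $(x,\phi)$.

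**Definition 2.1.** A symmetric matrix $J$ is a *ceiling*, written $J\in\mathcal J_m(f)$, if there is a finitely supported prior on $\mathcal P_n(f)$ under which every learner with $m$ observations satisfies $V_P(x,\phi)\le x^\top Jx$ with probability at least $1-1/m$.

The definition involves neither time nor breaks. It gives a set of matrices because different priors may hide information in different directions. When $d=1$, we will show that the set can be replaced by the number

$$I_m(f)=\sup_{\hat\phi}\ \inf_{P\in\mathcal P_n(f)}\mathbb E\,V_P(1,\hat\phi), \tag{2.3}$$

where the supremum is over learners with $m$ observations.

### 2.3 Tail-adaptive procedure

Fix $\delta\in(0,1/2)$. Let $L=\lceil4/\delta\rceil$, and let $N$ be the largest multiple of $L$ not exceeding $(1-\delta/4)n$.

**Step 1 (Random time stamps).** Draw independent uniform $T_1,\dots,T_N$ on $(0,1]$. Attach to each $T_i$ a distinct observation $D_i$ taken near time $nT_i$, as in Lemma B.1.

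**Step 2 (Cross-fitted partitions).** Split $\{1,\dots,N\}$ into $L$ equal folds. From the observations outside fold $l$, without their stamps, learn the finite partition $\mathcal A_l$ of the sample space given by Proposition C.2. A *group* is the set of indices in fold $l$ whose observations lie in one cell $A\in\mathcal A_l$.

**Step 3 (Group scores).** Let $\hat p_A$ be the frequency of $A$ in its fold. With $u=n^{-1/4}$, let the $j$th coordinate of $\hat\mu_A$ be the fold average of

$$\{\mathbb I_A(W_i,Y_i+uX_{ij})-\mathbb I_A(W_i,Y_i)\}/u.$$

If $\hat p_A\ge1/\log n$, retain the group and give its members the score $\hat v_i=[\hat\mu_A/\hat p_A]$. Otherwise set $\hat v_i=0$ and redraw their stamps uniformly.

**Step 4 (Decision).** For vectors $v=(v_1,\dots,v_N)$, let $\mathcal T(v)$ be the experiment of independent variables on $(0,1]$ with densities $1+\theta(t)^\top v_i$. Shuffle the stamps within each group, and apply to them a rule that is minimax to within $1/n$ in $\mathcal T(\hat v)$.

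Step 2 is defined for finite $\mathcal G_n$ of any size. For an infinite class, the rule is a weak limit of the rules for finite subclasses.

## 3 Theoretical properties

Fix constants $C_0\ge1$, $\kappa\in(0,1]$ and $0<b<\min(a,1/4)$.

**Assumption A (Errors).** Each $f\in\mathcal F$ is positive and twice continuously differentiable, with $|(\log f)''|\le C_0$ and $\int|y|^\kappa f(y)\,dy\le C_0$.

**Assumption B (Design and nuisance).** The covariate $W$ takes values in a standard Borel space, which may depend on $n$, and $|\mathbf X|\le1$. There is a probability measure $Q_W$ on this space such that every $(P_W,g)\in\mathcal G_n$ satisfies

$$P_W\le C_0Q_W,\qquad \mathbb E\,\mathbf X\mathbf X^\top\succeq\mathbf I/C_0,\qquad \mathbb E|g(W)|^\kappa\le C_0.$$

**Assumption C (Paths).** Every $\theta\in\Theta$ satisfies $\sum_i\theta_i=0$, $\sum_i|\theta_{i+1}-\theta_i|\le n^{-a}$ and $\sum_i|\theta_i|^2\le n^b$.

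For suitable constants, Assumption A admits Gaussian, logistic and all Student laws, including the Cauchy law. It does not require symmetry. Assumption B imposes no smoothness, sparsity, convexity or entropy condition on the nuisance. Assumption C does not restrict the number or spacing of breaks. It allows the energy $\sum_i|\theta_i|^2$ to grow polynomially, well beyond the contiguous range, and it implies $\max_i|\theta_i|\le n^{-a}$.

Throughout, $m_\pm=\lfloor(1\pm\delta)n\rfloor$.

**Theorem 3.1.** *Let Assumptions A–C hold, and fix $d$ and $\delta\in(0,1/2)$. There is a sequence $e_n\to0$, depending only on $(d,\delta,C_0,\kappa,a,b)$, such that the following statements hold for every decision problem.*

(i) *For every $f\in\mathcal F$ and every rule $\varphi$, which may depend on $f$,*

$$R_n(\varphi,f)\ \ge\ \sup_{J\in\mathcal J_{m_+}(f)}\rho_n\big((1+\delta)J\big)-e_n.$$

(ii) *There is one rule $\hat\varphi$ such that, for all $f\in\mathcal F$ simultaneously,*

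$$R_n(\hat\varphi,f)\ \le\ \sup_{J\in\mathcal J_{m_-}(f)}\rho_n\big((1-\delta)J\big)+e_n.$$

The proof is in Appendix D. Appendix A shows that $V_P\le C_0$, that every ceiling satisfies $J\succeq c_1\mathbf I$, and that $I_m(f)\ge c_1$, for a constant $c_1>0$. Hence, for $J\in\mathcal J_m(f)$, a fixed unit vector $x$ and any learner,

$$\inf_P\mathbb E\,V_P(x,\hat\phi)\le x^\top Jx+C_0/m. \tag{3.1}$$

The first consequence is an oracle equivalence that needs no convergence rate.

**Corollary 3.2.** *In Theorem 3.1, suppose that $\Sigma=\mathbb E\,\mathbf X\mathbf X^\top$ is the same throughout $\mathcal G_n$. Fix $f$, and suppose that some estimator $\hat g$ based on $m_-$ i.i.d. observations satisfies $\sup_{P\in\mathcal P_n(f)}\mathbb E\min\{1,|\hat g(W)-g(W)|\}\to0$, where $W$ is an independent draw. Then, for large $n$,*

$$\rho_n\big((1+\delta)I(f)\Sigma\big)-e_n\le\inf_\varphi R_n(\varphi,f)\le R_n(\hat\varphi,f)\le\rho_n\big((1-2\delta)I(f)\Sigma\big)+e_n.$$

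*Proof.* By (2.2), $I(f)\Sigma$ is a ceiling. Since $\psi$ is $C_0$-Lipschitz, the learner $\hat\phi=x^\top\mathbf X[\psi(Y-\hat g(W))]_K$ has

$$\mathbb E(\hat\phi-x^\top\xi)^2\le2\,\mathbb E\min\{C_0|\hat g-g|,2K\}^2+Ce^{-K}.$$

Let $K\to\infty$ slowly. By (3.1), every $J\in\mathcal J_{m_-}(f)$ satisfies $J\succeq I(f)\Sigma-o(1)\mathbf I$. Now apply Theorem 3.1. □

The same lower bound holds when $\mathcal G_n$ is a single point. Thus $\hat\varphi$ matches an oracle that knows both $g$ and $f$. By the Cauchy–Schwarz inequality, the squared signal-to-noise ratio of each score used in [4, 18] is at most $I(f)$, with equality only if that score is proportional to $\psi$.

**Corollary 3.3.** *Let Assumptions A–C hold with $d=1$, and fix $\delta\in(0,1/2)$. For every decision problem there is one rule $\hat\varphi$ such that, for all $f\in\mathcal F$,*

$$\rho_n\big((1+\delta)I_{m_+}(f)\big)-o(1)\le\inf_\varphi R_n(\varphi,f)\le R_n(\hat\varphi,f)\le\rho_n\big((1-\delta)I_{m_-}(f)\big)+o(1).$$

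*Proof.* By (3.1), every member of $\mathcal J_m(f)$ is at least $I_m(f)-C_0/m$. Conversely, fix $\eta>0$ and put $m'=m+\lceil\eta m\rceil$. We claim that, for large $m$,

$$I_{m'}(f)+3\eta\in\mathcal J_m(f). \tag{3.2}$$

Suppose not, and fix a finite subset of $\mathcal P_n(f)$. By the minimax theorem, some randomized learner exceeds this level with probability at least $1/(2m)$ at every law in the subset. Clip it at a level $K$ that costs at most $\eta$ in (A.2), and apply Lemma C.1. The result uses $m'$ observations and has $\mathbb EV_P\ge I_{m'}(f)+\eta/2$ on the subset. By concavity, averaging out its randomization preserves this inequality.

Let $Q$ be as in (A.5). For each $P$, the learners bounded by $K$ that satisfy the inequality form a closed, convex, bounded subset of $L^2(Q^{m'+1})$. These sets are weakly compact and have the finite intersection property. A common point contradicts (2.3), which proves (3.2).

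Finally, apply Theorem 3.1 with tolerance $\delta/2$, take $\eta$ small, and use that $I_m(f)\ge c_1$ is nondecreasing in $m$. □

**Remark 3.4.** If $\mathbb EX^2$ is the same throughout the class, $I_m(f)$ is the oracle information minus the minimax risk of estimating the score. For Gaussian errors this is a minimax form of Brown's identity [2]. If the class does not depend on $n$, then $I_m(f)$ increases to a limit $I_\infty(f)$, which can replace both $I_{m_+}(f)$ and $I_{m_-}(f)$. For classes that vary with $n$, a gap remains if the learning curve $m\mapsto I_m(f)$ jumps at $m\sim n$.

The next theorem lets the dimension grow. Put $h_t(s)=\{\mathbb I(s>t)-(1-t)\}/\sqrt{t(1-t)}$.

**Theorem 3.5.** *Let $\mathbf X$ be uniform on $\{-1,1\}^d$ under every design, with $d\to\infty$ and $\log d\le n^{1/7}$. Let Assumptions A and B hold for the scalar regressor $1$, and let $I_m(f)$ be (2.3) for that regressor. Fix $r>0$ and $\delta,q_0\in(0,1/2)$. Test $\theta=0$ against the alternative that one unknown coordinate follows the path*

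$$\pm\sqrt{2r\log d/n}\ h_{\tau/n},\qquad q_0n\le\tau\le(1-q_0)n,$$

*and the other coordinates are zero.*

(i) *There is a test, not depending on $f$, whose maximal error probabilities over $\mathcal P_n(f)$ tend to zero for each $f$ with $r(1-\delta)I_{m_-}(f)\ge1$ for all large $n$.*

(ii) *If $\limsup r(1+\delta)I_{m_+}(f)<1$, the sum of the two maximal error probabilities of any test is at least $1-o(1)$, even if $f$ is known.*

The proof is in Appendix E. The nuisance may depend on all $d$ covariates.

## 4 Examples

### 4.1 A nuisance that cannot be estimated

Let $X=1$, let $W$ be uniform on $[0,1]$, and let $g$ be any measurable function with $|g|\le M$. Then, for every $m$,

$$I_m(f)=\inf_\mu I(f*\mu), \tag{4.1}$$

where $\mu$ ranges over finitely supported laws on $[-M,M]$.

For the upper bound, give $g$ independent $\mu$-distributed values on $k$ equal intervals. A new observation falls in an unvisited interval with probability at least $1-m/k$. Hence $I_m(f)\le I(f*\mu)+C_0m/k$, and we let $k\to\infty$. For the lower bound, use functions $\phi$ of $y$ alone. If $g(W)$ has law $\mu$, then (2.2) is linear in $\mu$ and concave in $\phi$, with maximum $I(f*\mu)$. Clipping and the minimax theorem give (4.1).

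Thus one rule attains, for every $f$, a least Fisher information of the kind introduced by Huber [12].

### 4.2 Transferring a sharp Gaussian constant

Let $d=1$, and let the class be independent of $n$. Suppose that the coefficient is raised by $\{2r\log(n/l)/l\}^{1/2}$ on an unknown interval of length $l=\lfloor n^c\rfloor$, where $0<c<1$. In Gaussian noise of precision $J$, such a change is detectable if $rJ>1$ and undetectable if $rJ<1$ [3]. Centring alters the path by a vector of vanishing norm, and Assumption C holds with $a<c/2$. By Corollary 3.3, the boundary in the PLM is therefore $rI_\infty(f)=1$, whether or not $f$ is known.

## 5 Conclusion

Under Assumptions A–C, and up to the stated slack, inference about changes in a fixed number of coefficients reduces to a Gaussian mean-shift problem. The nuisance enters only through the accuracy with which the score can be learned, and ignorance of the error density adds no further loss. The procedure uses the nuisance class and takes exponential time. We have not treated changes of fixed size or dependent covariates, and in growing dimension we have proved only Theorem 3.5.

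## Appendix A Elementary bounds

Taylor's formula gives $|\log f(y-t)-\log f(y)-t\psi(y)|\le C_0t^2/2$. Since $f(\cdot-t)$ integrates to one, $\mathbb Ee^{t\psi(\varepsilon)}\le e^{C_0t^2/2}$ for all $t$. In particular, $\mathbb E\psi(\varepsilon)=0$ and $I(f)\le C_0$. With $\ell_u=dP^u/dP$, the inequality $|e^z-1-z|\le z^2e^{|z|}$ then yields

$$\|\ell_u-1-u^\top\xi\|_{L^4(P)}\le C|u|^2\quad(|u|\le1),\qquad \mathrm{KL}(P^u\|P^{u'})\le C_0|u-u'|^2/2. \tag{A.1}$$

Since $([\phi]_K-z)^2\le(\phi-z)^2+(|z|-K)_+^2$, clipping costs little:

$$V_P(x,[\phi]_K)\ge V_P(x,\phi)-Ce^{-K}. \tag{A.2}$$

For $|\phi|\le K$ and $0<u\le1$, put $\nabla_u\phi=\{\phi(W,Y+ux^\top\mathbf X)-\phi(W,Y)\}/u$. By (A.1),

$$|\mathbb E_P\nabla_u\phi-\mathbb E_P\phi\,x^\top\xi|\le CKu. \tag{A.3}$$

Thus the bounded statistic $2\nabla_u\phi-\phi^2$ estimates $V_P(x,\phi)$ with bias $O(Ku)$. Taking $u=\mathrm{TV}(P,P')^{1/2}$ for two laws in $\bigcup_f\mathcal P_n(f)$ gives

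$$|V_P(x,\phi)-V_{P'}(x,\phi)|\le C_K\,\mathrm{TV}(P,P')^{1/2}. \tag{A.4}$$

Next, $\|f\|_\infty\le\int|f'|\le\sqrt{C_0}$. With the moment bound and the Kolmogorov–Riesz theorem, this shows that the set of all densities satisfying Assumption A is totally bounded in TV. Let $Q$ be the product of $Q_W$ and the Cauchy law. Then $dP/dQ\le C(1+y^2)$, so

$$\mathbb E_P(dP/dQ)^{\kappa/2}\le C. \tag{A.5}$$

Finally, take $\phi=t\,x^\top\mathbf X\tanh Y$ with $t>0$. Integration by parts gives $V_P(x,\phi)\ge2t\,\mathbb E\{(x^\top\mathbf X)^2\cosh^{-2}Y\}-t^2$. The expectation is at least a constant $c>0$, because $Y$ is uniformly tight and $\mathbb E(x^\top\mathbf X)^2\ge1/C_0$. Put $t=c$ and $c_1=c^2$. Then every ceiling with $m\ge2$ satisfies $J\succeq c_1\mathbf I$, and $I_m(f)\ge c_1$.

## Appendix B Three approximations

A *stamped sample* consists of $N$ i.i.d. pairs $(D_i,T_i)$, where $T_i$ is uniform and $D_i$ has conditional law $P^{\theta(T_i)}$. Put $\Omega=\int\theta(t)\theta(t)^\top dt$ and $\omega=\operatorname{tr}\Omega\le n^{b-1}$.

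**Lemma B.1.** *If $N\le(1-\delta/4)n$, a stamped sample can be simulated from the data (2.1) with TV error $o(1)$. If $N\ge(1+\delta/4)n$, the reverse simulation is possible. Neither simulation uses $P$ or $\theta$.*

*Proof.* Cut $\{1,\dots,n\}$ into blocks with lengths between $\log^2n$ and $3\log^2n$. By Chernoff's bound, with probability $1-o(1)$, every block receives at most as many stamps as it has time points in the first case, and at least as many in the second. Match stamps with distinct time points within each block, by a rule that uses only the stamps. Given the stamps, (A.1) bounds the KL error by $C\log^2n$ times the sum of the squared oscillations of $\theta$ on the blocks. That sum is at most $n^{-2a}$. □

**Proposition B.2.** *Let $N\le2n$, and draw $P$ from any finitely supported prior. Let $\mathbf D^0=(D_1^0,\dots,D_N^0)$ be i.i.d. from $P$, with scores $\xi_i$, and put $s_i=s_i(\mathbf D^0)=\mathbb E(\xi_i\mid\mathbf D^0)$. The marginal law of the stamped sample is within $o(1)$ in TV of the following law: draw $\mathbf D^0$, and then draw independent stamps with densities $1+\theta(t)^\top[s_i]$.*

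*Proof.* Realize $D_i$ by adding $\mathbf X_i^\top\theta(T_i)$ to the response of $D_i^0$. Given $P$, the density of $D_i$ with respect to $P$ is $\int\ell_{\theta(t)}dt$. Since $\int\theta=0$, (A.1) shows that this density is within $C\omega$ of $1$ in $L^2(P)$. Hence, given $P$,

$$\mathrm{TV}(\mathbf D,\mathbf D^0)\le C\sqrt n\,\omega. \tag{B.1}$$

By (B.1) and Pinsker's inequality, it suffices to show that the expected KL divergence of the law of $\mathbf T$ given $\mathbf D$ from the proposed product law tends to zero. Writing MI for mutual information, this divergence equals

$$\mathrm{MI}(\mathbf T;\mathbf D)-\sum_i\mathbb E\log\{1+\theta(T_i)^\top[s_i(\mathbf D)]\}. \tag{B.2}$$

*The first term.* The stamps are independent, and knowing $\mathbf T_{-i}$ allows one to undo all shifts except the $i$th. Therefore

$$\mathrm{MI}(\mathbf T;\mathbf D)\le\sum_i\mathrm{MI}(T_i;\mathbf D,\mathbf T_{-i})=\sum_i\mathrm{MI}(T_i;D_i,\mathbf D^0_{-i}).$$

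Given $T_i=t$, the pair $(D_i,\mathbf D^0_{-i})$ has density $1+z_t=\mathbb E\{\ell_{\theta(t)}(D_i^0)\mid\mathbf D^0\}$ with respect to the law of $\mathbf D^0$. Here $\mathbb Ez_t=0$ and $\|z_t-\theta(t)^\top s_i\|_4\le C|\theta(t)|^2$. Mutual information is at most the average divergence from any fixed law, and $(1+z)\log(1+z)\le z+z^2/2+|z|^3$. Thus

$$\mathrm{MI}(T_i;D_i,\mathbf D^0_{-i})\le\tfrac12\mathbb E\,s_i^\top\Omega s_i+C\omega n^{-a}. \tag{B.3}$$

*The second term.* Put $s'=[s_i(D_i^0,\mathbf D_{-i})]$, and note that $T_i$ is independent of $(P,D_i^0,\mathbf D_{-i})$. A change of measure in the $i$th observation shows that the $i$th summand in (B.2) equals

$$\mathbb E\,\ell_{\theta(T_i)}(D_i^0)\log\{1+\theta(T_i)^\top s'\}.$$

Use (A.1), $\int\theta=0$ and $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$. The summand is at least

$$\mathbb E\big(\xi_i^\top\Omega s'-\tfrac12s'^\top\Omega s'\big)-C\omega n^{-a}\log^3n.$$

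Conditionally on $(P,D_i^0)$, (B.1) allows us to replace $s'$ by $[s_i]$ at a cost of $C\sqrt n\,\omega^2\log^2n$. Conditioning on $\mathbf D^0$ then replaces $\xi_i$ by $s_i$.

Subtracting from (B.3) leaves the main term $\frac12\mathbb E(s_i-[s_i])^\top\Omega(s_i-[s_i])$. By Jensen's inequality this is at most $\omega\,\mathbb E(|\xi_i|-\log n)_+^2\le C\omega/n$. Summing over $i$ bounds (B.2) by $C(n^{b-a}+n^{2b-1/2})\log^3n=o(1)$. □

**Lemma B.3.** *Let $N\le2n$, and let $v_1,\dots,v_N$ have norm at most $2\log n$ and take at most $(\log n)^{d+1}$ distinct values. Put $J=n^{-1}\sum_iv_iv_i^\top$. Every risk function in either of the experiments $\mathcal T(v)$ and $\mathcal N(J)$ is matched in the other to within $o(1)$, uniformly in $\theta$.*

*Proof.* Put $y_i=\theta(T_i)^\top v_i$, so that $|y_i|\le2n^{-a}\log n$, and put

$$q=\sum_i\mathbb E_0y_i^2=\sum_{j\le n}\theta_j^\top J\theta_j\le Cn^b\log^2n.$$

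The likelihood ratio is $\Lambda_\theta=\prod_i(1+y_i)$. Computing the mean and variance of $\sum_i\{\log(1+y_i)-y_i\}$ gives

$$\mathbb E_\theta\Big|\log\Lambda_\theta-\sum_iy_i+q/2\Big|\le C(q+\sqrt q)\,n^{-a}\log n=o(1).$$

Let the value $w$ occur $n_w$ times among the $v_i$. By the Komlós–Major–Tusnády theorem [17], an extension of the null probability space carries independent Brownian bridges $B_w$ such that

$$\Delta_w=\sup_t\big|\#\{i:v_i=w,\ T_i\le t\}-n_wt-\sqrt{n_w}\,B_w(t)\big|$$

satisfies $\mathbb P_0(\Delta_w>C\log n+z)\le Ce^{-z/C}$ for $z>0$. Extend $\mathbb P_\theta$ to this space by the density $\Lambda_\theta$. Since $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le q$, the Donsker–Varadhan inequality gives $\mathbb E_\theta\Delta_w\le C(q+\log n)$.

Put $\Gamma_\theta=\sum_w\sqrt{n_w}\int\theta^\top w\,dB_w$. Summation by parts and Assumption C give

$$\mathbb E_\theta\Big|\sum_iy_i-\Gamma_\theta\Big|\le2n^{-a}\log n\sum_w\mathbb E_\theta\Delta_w=o(1).$$

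Under $\mathbb P_0$, the process $\Gamma$ is centred Gaussian with covariance $\sum_j\theta_j^\top J\theta_j'$. Hence $\Lambda'_\theta=\exp(\Gamma_\theta-q/2)$ is a version of the likelihood process of $\mathcal N(J)$. By sufficiency, the families $\Lambda_\theta\mathbb P_0$ and $\Lambda'_\theta\mathbb P_0$ have the same risk functions as $\mathcal T(v)$ and $\mathcal N(J)$, respectively. Their TV distance is

$$\mathbb E_\theta(1-\Lambda'_\theta/\Lambda_\theta)_+\le\mathbb E_\theta|\log\Lambda'_\theta-\log\Lambda_\theta|=o(1).\qquad\square$$

## Appendix C Learning a partition without knowing the error law

**Lemma C.1.** *For $\eta>0$ and $K\ge1$, there is $\eta'>0$ with the following property. Fix a unit vector $x$, and write $V_P(\phi)=V_P(x,\phi)$. From any learner $\hat\phi$ that uses $m$ observations and is bounded by $K$, one can build a learner $\tilde\phi$ that uses $m+\lceil\eta m\rceil$ observations and is bounded by $K$, such that*

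$$\mathbb P_{P'}\{V_{P'}(\hat\phi)\ge t\}\ge m^{-2}\quad\Longrightarrow\quad\mathbb P_P\{V_P(\tilde\phi)\ge t-\eta\}\ge1-o(1)$$

*as $m\to\infty$. This holds uniformly in the learner, in $t$, and in $P,P'\in\bigcup_f\mathcal P_n(f)$ with $\mathrm{TV}(P,P')\le\eta'$.*

*Proof.* **Step 1: Construction.** Let $R(\cdot\mid z)$ be the kernel that independently replaces each coordinate of an $m$-sample $z$, with probability $p\le1/2$, by a draw from $Q$. Apply it $\lceil e^{2\lambda m}\rceil$ times to the first $m$ observations, and run $\hat\phi$ independently on each result. Return the candidate $\phi$ with the largest average of $2\nabla_u\phi-\phi^2$ on the remaining observations.

Choose $u$ so that the bias of this criterion is at most $\eta/8$. Then choose $\lambda>0$ so small that, by Hoeffding's inequality and a union bound, all averages are within $\eta/8$ of their means with probability $1-o(1)$. The selected value of $V_P$ is then within $\eta/2$ of the best. By (A.4), $|V_P-V_{P'}|\le\eta/2$ if $\eta'$ is small. It remains to show that some candidate has $V_{P'}\ge t$.

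Let $A$ be the set of samples on which $\hat\phi$ achieves $V_{P'}\ge t$ with conditional probability at least $m^{-3}$. Then $P'^m(A)\ge m^{-3}$. Let $B=\{z:R(A\mid z)<e^{-\lambda m}\}$. Outside $B$, each candidate succeeds with probability at least $m^{-3}e^{-\lambda m}$, so one of them succeeds with probability $1-o(1)$. It therefore suffices to prove that $P^m(B)<m^{-3}$.

**Step 2: Coupling.** Suppose that $P^m(B)\ge m^{-3}$. Put $\mu=P'^m(\cdot\mid A)$ and $\nu=P^m(\cdot\mid B)$. Generate $S\sim\mu$ and $S'\sim\nu$ one coordinate at a time, as follows. Let $\mu_i$ and $\nu_i$ be the conditional laws of $S_i$ and $S_i'$ given their own pasts, and put $\Delta_i=\mathrm{TV}(\mu_i,\nu_i)$. With probability $1-\Delta_i$, draw a common value from the normalized minimum of $\mu_i$ and $\nu_i$. Otherwise, flag the coordinate and draw independently from $\mu_i'=(\mu_i-\nu_i)_+/\Delta_i$ and $\nu_i'=(\nu_i-\mu_i)_+/\Delta_i$.

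Put $H_i=\mathrm{KL}(\mu_i\|P')$. By the chain rule, $\sum_i\mathbb EH_i\le3\log m\le\eta'm$ for large $m$, and the same bound holds for $\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|P)$. Pinsker's inequality gives $m^{-1}\sum_i\mathbb E\Delta_i\le3\sqrt{\eta'}$.

**Step 3: Entropy of the coupling.** Compare the coupling with the reference law in which $S'\sim\nu$, $S\sim R(\cdot\mid S')$, and the replaced coordinates are flagged. Since $\min(\mu_i,\nu_i)\le\nu_i$ and $\Delta_i\nu_i'\le\nu_i$, the conditional divergence at step $i$ is at most

$$2p+\Delta_i\log(1/p)+\Delta_i\,\mathrm{KL}(\mu_i'\|Q).$$

The Donsker–Varadhan inequality and (A.5) give $\mathrm{KL}(\mu_i'\|Q)\le(1+2/\kappa)\,\mathrm{KL}(\mu_i'\|P')+C$. Since $\Delta_i\mu_i'\le\mu_i$,

$$\Delta_i\,\mathrm{KL}(\mu_i'\|P')\le\Delta_i\log\frac1{\Delta_i}+\int\log_+\frac{d\mu_i}{dP'}\,d\mu_i\le\sqrt{\Delta_i}+H_i+\sqrt{H_i}.$$

The last step bounds the integral of the negative part of the logarithm by $\mathrm{TV}(\mu_i,P')$. By Jensen's inequality, the total divergence is at most

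$$m\{2p+3\sqrt{\eta'}\log(1/p)+C\eta'^{1/4}\}.$$

This is less than $\lambda m$ if we choose first $p$ and then $\eta'$ small. The coupling gives $\{S\in A\}$ probability one. By data processing, the reference law therefore gives this event probability greater than $e^{-\lambda m}$. This contradicts the definition of $B$, on which $\nu$ is concentrated. □

For a finite partition $\mathcal A$ of the sample space, let $J_P(\mathcal A)$ be the covariance matrix of $\mathbb E_P(\xi\mid\mathcal A)$. Then $0\preceq J_P(\mathcal A)\preceq C_0\mathbf I$. Completing the square shows that

$$V_P(x,\phi)\le x^\top J_P(\mathcal A)x\quad\text{for every }\mathcal A\text{-measurable }\phi. \tag{C.1}$$

Given $\eta>0$, fix a finite set $\mathcal M$ of symmetric matrices such that, whenever $0\preceq J\preceq C_0\mathbf I$, some $M\in\mathcal M$ satisfies

$$J+5\eta\mathbf I\preceq M\preceq J+7\eta\mathbf I. \tag{C.2}$$

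**Proposition C.2.** *Let $\mathcal G_n$ be finite. From $m+\lceil\eta m\rceil$ i.i.d. observations, and without knowing $f$, one can learn a partition $\mathcal A$ with at most $C_\eta$ cells that has the following property. For every $f\in\mathcal F$, $P\in\mathcal P_n(f)$ and $M\in\mathcal M\setminus\mathcal J_m(f)$, there is a nonrandom unit vector $x$ such that*

$$\mathbb P_P\{x^\top J_P(\mathcal A)x\ge x^\top Mx-4\eta\}\ge1-o(1).$$

*Neither $C_\eta$ nor the $o(1)$ term depends on $\mathcal G_n$.*

*Proof.* Choose $K$ so that clipping costs at most $\eta$ in (A.2), and take $\eta'$ from Lemma C.1. Cover $\mathcal F$ by finitely many sets of TV diameter at most $\eta'$. Choose a finite net of unit vectors so fine that moving $x$ to its nearest net point changes $V_P(x,\phi)-x^\top Mx$ by at most $\eta$, for all $|\phi|\le K$ and $M\in\mathcal M$.

Consider a set in the cover and a matrix $M\in\mathcal M$. If $M\notin\mathcal J_m(f')$ for some $f'$ in the set, fix one such $f'$. For every prior on the finite set $\mathcal P_n(f')$, some learner has $V_{P'}(x,\phi)>x^\top Mx$ with probability greater than $1/m$. By the minimax theorem, one randomized learner achieves this with probability at least $1/(2m)$ at every $P'\in\mathcal P_n(f')$. Clip its output at $K$.

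By the pigeonhole principle, each $P'$ has a nonrandom net point $x$ such that $V_{P'}(x,\phi)\ge x^\top Mx-2\eta$ with probability at least $m^{-2}$, for large $m$. Apply Lemma C.1 separately for every net point. Round each resulting function to a finite grid in $[-K,K]$, fine enough to change $V_P$ by at most $\eta$.

Let $\mathcal A$ be generated by all the rounded functions, over all sets in the cover, matrices and net points. Their number is bounded. Given $f$, $P$ and $M$ as in the statement, take a set in the cover that contains $f$. Let $P'$ have the same $(P_W,g)$ as $P$ and the error density $f'$ chosen for that set and $M$. Then $\mathrm{TV}(P,P')\le\eta'$, and the claim follows from Lemma C.1 and (C.1). □

## Appendix D Proof of Theorem 3.1

### Appendix D.1 Lower bound

Fix $J\in\mathcal J_{m_+}(f)$, and draw $P$ from a prior as in Definition 2.1. Until Step 3, observations are i.i.d. from $P$.

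**Step 1: A stable sample size.** Let $\phi_j(D)=\mathbb E(\xi\mid D,D_1,\dots,D_j)$, where $\xi$ is the score of a further observation $D$. The sequence $\mathbb E|\phi_j(D)|^2$ is nondecreasing and bounded by $C_0$. Put $k=\lfloor n^{1/4}\rfloor$ and $m_0=\lceil(1+\delta/4)n\rceil$. There is $m\in[m_0,m_0+k^2]$ such that the sequence increases by at most $C_0/k$ between $m$ and $N=m+k$. With $s_i$ as in Proposition B.2, orthogonality of conditional expectations gives

$$\mathbb E|s_i-\phi_m(D_i)|^2\le C_0/k,\qquad m<i\le N. \tag{D.1}$$

**Step 2: The empirical information.** Fix a unit vector $x$. Put $\sigma_i=x^\top s_i$, $\zeta_i=x^\top\xi_i$ and $t=x^\top Jx$. Then

$$\begin{aligned}\mathbb E\Big(\frac1N\sum_{i\le N}\sigma_i^2-t\Big)_+&\le\mathbb E\Big(\frac1k\sum_{i>m}\sigma_i^2-t\Big)_+\le\mathbb E\Big(\frac1k\sum_{i>m}(2\sigma_i\zeta_i-\sigma_i^2)-t\Big)_+\\&\le\mathbb E\{V_P(x,x^\top\phi_m)-t\}_++Ck^{-1/2}\le C_0/m_++Ck^{-1/2}.\end{aligned}$$

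The first inequality follows from exchangeability and convexity, and the second is Jensen's inequality given the observations. For the third, use (D.1) to replace $\sigma_i$ by $x^\top\phi_m(D_i)$. The summands are then i.i.d. given $(P,D_1,\dots,D_m)$, and their unconditional second moments are bounded. The fourth inequality follows from Definition 2.1, since $m\le m_+$.

Apply this bound with $x$ proportional to $J^{-1/2}y$, for $y$ in a fixed fine net of the unit sphere. Since $J\succeq c_1\mathbf I$, with probability $1-o(1)$,

$$\frac1N\sum_i[s_i][s_i]^\top\preceq\frac1N\sum_is_is_i^\top\preceq(1+\delta/8)J. \tag{D.2}$$

Round the coordinates of each $[s_i]$, independently and without bias, to adjacent points of the grid of mesh $(c_1\delta/8)^{1/2}$. Call the result $v_i$. These vectors satisfy the conditions of Lemma B.3 for large $n$. By (D.2) and Chebyshev's inequality, $n^{-1}\sum_iv_iv_i^\top\preceq(1+\delta)J$ with probability $1-o(1)$.

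**Step 3: Transfer of a rule.** By Lemma B.1 and Proposition B.2, any rule $\varphi$ yields a rule for the linearized law of Proposition B.2 with risk at most $R_n(\varphi,f)+o(1)$ at every $\theta$. The stamp densities are affine in $[s_i]$. Hence that law is also obtained by drawing $(\mathbf D^0,v)$, whose distribution is free of $\theta$, and then drawing the stamps from $\mathcal T(v)$.

For each value of $v$ we thus have a randomized rule in $\mathcal T(v)$. Outside a set of values of probability $o(1)$, Lemma B.3 matches its risk by that of a rule in $\mathcal N((1+\delta)J)$. Averaging these rules over $v$ gives $\rho_n((1+\delta)J)\le R_n(\varphi,f)+o(1)$. The error is uniform in $J$, which proves (i). □

### Appendix D.2 Upper bound

First let $\mathcal G_n$ be finite. Run the procedure of Section 2.3 with $m=m_-$ and $\eta=\min(\delta/4,c_1\delta/28)$. For large $n$, the complement of each fold contains at least $m+\lceil\eta m\rceil$ observations.

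Apply Lemma B.1, and apply Proposition B.2 with the point mass at $P$ as prior. Up to TV error $o(1)$, we may assume that $\mathbf D\sim P^N$ and that, given $\mathbf D$, the stamps are independent with densities $1+\theta(t)^\top[\xi_i]$.

**Step 1: The group scores.** Condition on the partition of a given fold, which is independent of that fold. By (A.3) and Chebyshev's inequality,

$$\hat\mu_A=\mathbb E_P\mathbb I_A\xi+O_p(n^{-1/4}),\qquad \hat p_A=P(A)+O_p(n^{-1/2}),$$

and the fold average of $\mathbb I_A[\xi_i]$ is $\mathbb E_P\mathbb I_A\xi+O_p(n^{-1/2})$. For a retained group, let $\bar\xi$ be the group mean of $[\xi_i]$, and let $w$ be its common score. Then

$$|w-\bar\xi|=O_p(n^{-1/4}\log n). \tag{D.3}$$

The projection in the definition of $w$ is inactive with probability $1-o(1)$, because $|\mathbb E_P\mathbb I_A\xi|\le\{C_0P(A)\}^{1/2}$. Each cell that is not retained contributes at most $\mathbb E_P\mathbb I_A|\xi|^2=o_p(1)$ to $J_P(\mathcal A_l)$. The number of groups is bounded, so

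$$\hat J:=\frac1n\sum_i\hat v_i\hat v_i^\top=\frac Nn\bar J+o_p(1),\qquad \bar J:=\frac1L\sum_lJ_P(\mathcal A_l).$$

**Step 2: The information reaches a ceiling.** The direction in Proposition C.2 is nonrandom, so it is the same for all folds. With probability $1-o(1)$, every $M\in\mathcal M\setminus\mathcal J_m(f)$ therefore has a unit vector $x$ with $x^\top Mx\le x^\top\bar Jx+4\eta$. The matrix $M$ that (C.2) attaches to $\bar J$ has no such vector, so it is a ceiling. Since $M\succeq c_1\mathbf I$, we have $\bar J\succeq(1-\delta/4)M$. Thus, with probability $1-o(1)$,

$$\hat J\succeq(1-\delta)M\quad\text{for some }M\in\mathcal J_{m_-}(f). \tag{D.4}$$

**Step 3: The shuffled stamps.** Condition on $\mathbf D$ and the partitions, and consider a retained group of size $n'$. Its shuffled stamps form a permutation mixture. General results on such mixtures are given in [10], but a direct bound suffices here.

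Reveal the shuffle one position at a time. When $k$ indices remain, the next stamp has density $1+\theta^\top\bar\xi_{(k)}$, where $\bar\xi_{(k)}$ is the mean of $[\xi_i]$ over a uniformly random $k$-subset of the group. Use the chain rule, convexity, the bound $\mathrm{KL}\le\chi^2$ and $1+\theta^\top w\ge1/2$. The divergence from $n'$ independent draws with density $1+\theta^\top w$ is at most

$$2\omega\sum_{k=1}^{n'}\mathbb E|\bar\xi_{(k)}-w|^2\le2\omega\Big\{n'|\bar\xi-w|^2+\log^2n\sum_{k=1}^{n'}\frac1k\Big\}=O_p(n^{b-1/2}\log^2n),$$

by (D.3). The groups are conditionally independent, so the conditional law of all the shuffled stamps is within $o_p(1)$ in TV of $\mathcal T(\hat v)$. By Lemma B.3, the conditional risk is at most $\rho_n(\hat J)+o_p(1)$. Together with (D.4), this proves (ii) for finite classes, with a sequence $e_n$ that does not depend on the class.

**Step 4: Arbitrary classes.** A ceiling for a subclass is a ceiling for $\mathcal G_n$. Thus each finite subclass has a rule that satisfies, on that subclass, the bound in (ii) formed with the ceilings of $\mathcal G_n$. Randomized rules with finitely many actions form a weak-* compact subset of a finite product of copies of $L^\infty(Q^n)$. The risk at each $(P,\theta)$ is weak-* continuous, because the law of the data is absolutely continuous with respect to $Q^n$. The finite intersection property gives one rule that satisfies all the bounds. □

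## Appendix E Proof of Theorem 3.5

Let $\theta$ denote the scalar path of the changing coordinate $j$. It satisfies Assumption C with $a=2/5$ and $b=1/5$ for large $n$, and $\omega=2r\log d/n$. Let $\xi_i$ and $s_i$ be the scores and posterior mean scores for the regressor $1$. Those for the regressor $X_j$ are $X_{ij}\xi_i$ and $X_{ij}s_i$. We apply Lemma B.1 and Proposition B.2 to each scalar regressor $X_j$, with errors that are uniform in $j$, and work under the linearized laws.

**Part (i).** By the compactness argument above, we may take $\mathcal G_n$ finite. Compute the scores $\hat v_i$ for the regressor $1$ with tolerance $\delta/2$. They use only $\mathbf D$, whose linearized law is $P^N$ under every hypothesis. By (D.4) and (3.1), $r\hat J\ge1+\delta/2$ with probability $1-o(1)$. By (D.3), $n^{-1}\sum_i\hat v_i[\xi_i]=\hat J+o_p(1)$. Using the unshuffled stamps, put

$$S_{j,t}=(n\hat J)^{-1/2}\sum_iX_{ij}\hat v_ih_t(T_i).$$

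Here $t$ ranges over a fixed finite grid in $[q_0,1-q_0]$, so fine that each admissible $\tau$ has a grid point with $(2+\delta)(\int h_th_{\tau/n})^2\ge2+3\delta/4$. Reject when $\max_{j,t}S_{j,t}^2>(2+\delta/2)\log d$.

Condition on $\mathbf D$ and the scores. Under the null, $S_{j,t}$ is a sum of independent centred terms of size $O(n^{-1/2}\log n)$ and has variance one. Bernstein's inequality and a union bound give rejection probability $d^{-\delta/4+o(1)}$. Under the alternative, the statistic at the changing coordinate has variance at most $2$ and mean

$$\pm(1+o_p(1))\,(2r\hat J\log d)^{1/2}\int h_th_{\tau/n}.$$

Chebyshev's inequality shows that the power tends to one.

**Part (ii).** We use the truncated second moment method [14]. Take $\tau=\lfloor n/2\rfloor$, the positive sign, and $j$ uniform on $\{1,\dots,d\}$. Use (3.2) and Appendix D.1 with tolerance $\delta/2$. They provide a prior, a sample size $N$ and a constant $c<1$ such that $rn^{-1}\sum_i[s_i]^2\le c$ with probability $1-o(1)$. Given $\mathbf D$, the likelihood ratios are

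$$\Lambda_j=\prod_i\{1+\theta(T_i)X_{ij}[s_i]\}.$$

Under alternative $j$, $\log\Lambda_j$ has conditional mean at most $(c+o(1))\log d$ and variance $O(\log d)$. Fix $c'\in(c,1)$. Then the event $E_j=\{\Lambda_j\le d^{c'}\}$ has probability $1-o(1)$ under that alternative. For $j\ne k$,

$$\mathbb E_0(\Lambda_j\Lambda_k\mid\mathbf D)\le\exp(\omega N\Sigma_{jk}),\qquad \Sigma_{jk}=\frac1N\sum_iX_{ij}X_{ik}[s_i]^2.$$

Call a pair $j<k$ *bad* if $|\Sigma_{jk}|>\lambda:=(\log d)^{-5/4}$, and let $B$ be the number of bad pairs. By Hoeffding's inequality, with probability $1-o(1)$, the unit vectors $N^{-1/2}(X_{ij}X_{ik})_{i\le N}$ for distinct pairs have absolute inner products at most $\mu=C\{\log(dn)/n\}^{1/2}$. Sum these vectors over the bad pairs, with the signs of $\Sigma_{jk}$, and apply the Cauchy–Schwarz inequality:

$$B^2\lambda^2\le(B+B^2\mu)\,\frac1N\sum_is_i^4.$$

The last average is $O_p(1)$, and $\mu=o(\lambda^2)$ because $\log d\le n^{1/7}$. Hence $B=O_p(\lambda^{-2})=o_p(d)$.

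Let $\mathcal S$ be the set of indices that belong to no bad pair, and put $\bar\Lambda=d^{-1}\sum_{j\in\mathcal S}\Lambda_j\mathbb I_{E_j}$. Under the null and given $\mathbf D$, it has mean $1-o_p(1)$ and second moment at most $d^{c'-1}+e^{\omega N\lambda}=1+o(1)$. Thus $\bar\Lambda\to1$ in probability. The full mixture likelihood ratio is at least $\bar\Lambda$, so the TV distance between the null and the mixture alternative is at most $\mathbb E_0(1-\bar\Lambda)_+=o(1)$. □
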